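\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\etal}{\textit{et al.}}
\newcommand{\DS}{\mathit{DS}}
\newcommand{\E}{\mathbb{E}}

\title{Identifying Code Sets in Arbitrary Graphs:\\
Asymptotically Sharp Bounds for Large Distinguishing Sets,\\
and Enumeration in Time $O(1.998^n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the Earth is divided into $n$ regions, and that an event in one region can also be sensed in certain others.
An {\em Identifying Code Set} (ICS) is a placement of sensors whose readings always reveal the region of the event.
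For the soccer ball model, Latour \etal{} found the minimum cardinality of an ICS, counted the optimal solutions, and certified both numbers.
We study these three questions on arbitrary graphs that admit an ICS.
We prove that 1) if any two closed neighborhoods differ in at least $d$ nodes, then $(2+o(1))\,n\ln d/d$ sensors suffice as $d\to\infty$, whatever the maximum degree, and the constant $2$ is best possible;
2) there are only $O(1.998^n)$ inclusion-minimal ICSes, and a deterministic algorithm lists them in that time; and
3) the minimum cardinality has a cutting-planes certificate of length $O((2-\varepsilon)^n)$, for an absolute constant $\varepsilon>0$.
The algorithm also computes minimum locating-dominating sets and the metric dimension in time $O(1.998^n)$.
For graphs of girth at least five and minimum degree $\delta\to\infty$, the first result lowers the coefficient of $n\ln\delta/\delta$ in a bound of Foucaud and Perarnau from $3/2$ to the optimal value $1$.
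\end{abstract}

\section{Introduction}
\label{sec:introduction}

Consider a fleet of satellites, each watching one region of the Earth.
A flood, an earthquake or a war leaves traces outside the region where it starts, so several satellites may notice it.
If the satellites are well placed, the set of those that raise an alarm determines where the event took place.
Such a placement is an {\em Identifying Code Set} (ICS)~\cite{KCL98} of the graph that records which regions affect each other.

Latour, Sen, Basu, Zhou and Meel~\cite{LSB+24} solved this problem when the regions are the $32$ patches of a soccer ball.
They showed that the optimum is ten satellites and that there are exactly $26$ optimal placements, and they supplied machine-checked cutting-planes proofs.
They proposed irregular regions as the next step, and noted that events might also spread over more than one hop.

In this work the regions, and the spread of events between them, are described by an arbitrary graph on $n$ nodes.
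We ask how many sensors are needed, how many solutions there can be, and how long a proof of optimality must be.
The central objects are those of the encoding in~\cite{LSB+24}: the {\em distinguishing set} of two regions consists of the sensor positions that react to exactly one of them.
Every ICS has to meet every distinguishing set.
For graphs that admit an ICS, our results are as follows.
\begin{itemize}
\item If every distinguishing set has at least $d\ge3$ elements, then $(2\ln d+3\ln\ln d+6)\,n/d$ sensors suffice.
The fraction of regions that need a sensor thus tends to zero as $d$ grows, uniformly over all graphs.
A bound of the same form holds for the gap between the optimum and its linear relaxation.
In both bounds the leading constant $2$ is optimal.
\item All inclusion-minimal ICSes can be listed in time $O(1.998^n)$.
Hence the optimal placements can be found and counted exponentially faster than by trying all $2^n$ subsets.
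The same holds for locating-dominating sets and for resolving sets.
\item Every true lower bound on the number of sensors has a cutting-planes proof of length $O((2-\varepsilon)^n)$, for an absolute constant $\varepsilon>0$.
\end{itemize}

The first two statements are false for general covering problems with $n$ variables and $n^2$ constraints.
To see this, divide the variables into blocks of size about $\log_2 n$, and require that every $k$-subset of every block be met.
For fixed $k$, a solution needs $n-o(n)$ variables.
When $k$ is half the block size, there are $2^{n-o(n)}$ optimal solutions.
Identification behaves better because of a sparsification principle.
After placing $O(n\log L/L)$ sensors, we can describe each region by how it deviates from the majority of the regions with which it is still confused, and every sensor position then occurs in fewer than $L$ descriptions.

\Cref@placeholder
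\end{document}
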